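# Sickest-first scheduling of chronic care under imperfect treatment: a capacity threshold

Claude

*Autonomous unpublished manuscript*

A provider has $C$ appointments per period for $I$ statistically identical patients, whose health is observed only at visits. Scheduling the stochastically sickest patients first is known to be optimal with two health states, and with more states if treatment is perfect. We extend the second result to imperfect treatment under the same monotonicity assumptions. Suppose that a visit fails to cure with probability at most $\varepsilon$ and leaves at most a fraction $\varepsilon$ of any expected health gap between patients. If $\varepsilon\le C/(2I+2C)$, a sickest-first policy is optimal for every number of states, horizon and discount factor. The bound is asymptotically sharp: when $I\ge 3.5C$ and initial information is unrestricted, the conclusion can fail at $\varepsilon=C/(2I-5C)$. The optimality result also allows independent no-shows, with the bound multiplied by the attendance probability. For treatment of any quality, full attendance and totally ordered initial information, we find the exact worst-case share of the optimal gain that sickest-first scheduling secures.

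*Key words:* chronic care, imperfect treatment, restless bandits, stochastic dominance, no-shows

---

## 1. Introduction

A mobile clinic cannot see every patient on its roster each month. It must choose from records of past diagnoses, and the natural choice is to see those who are probably in the worst health.

Deo et al. (2013) model this decision as a stochastic dynamic program. They justify the rule for two health states (their Theorem 1). They also justify it for any number of states when every visit restores the best state (their Theorem 2). The case of many states and imperfect treatment is studied only numerically.

That case is harder because diagnoses carry information. After a perfect cure, a diagnosis says nothing about the future. After an imperfect one, it tells the provider whom to call back. It can then pay to postpone a sicker patient until a visit would reveal more.

We determine how much imperfection the rule tolerates. Throughout, patients are homogeneous and transitions preserve stochastic order. Imperfection is measured by a number $\varepsilon$, defined in §3.3, which is zero for perfect treatment.

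First, we prove that sickest-first scheduling is optimal whenever
$$\varepsilon\le \frac{\rho\, C}{2(I+C)},$$
where $\rho$ is the probability that a scheduled patient attends. Theorem 2 of Deo et al. corresponds to $\varepsilon=0$ and $\rho=1$. The bound does not depend on the horizon, the discount factor or the number of states.

Second, for full attendance and arbitrary initial information, we show that both the order $C/I$ and the constant $1/2$ are best possible as $I/C$ grows. The same construction shows that, with three states, the rule can fail at every failure probability strictly between 0 and 1.

Third, we give two results for patients who can be totally ranked. Below the threshold, the myopic policy is optimal if a total ranking persists. For any treatment that cures with probability at least $q$, a sickest-first index policy earns a fraction $q$ of the optimal gain, given full attendance and an initial ranking. This fraction is tight.

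Related work is reviewed in §2 and the model is set out in §3. The threshold is the subject of §4, and index policies are the subject of §5. We conclude in §6 and give the proofs in the Appendix.

## 2. Literature review

Three streams of work are relevant. Niño-Mora (2026) surveys the wider field.

**Chronic care and maintenance literature.** Deo et al. (2013) is the closest work. We use their model and their method of exchanging a scheduled patient with an unscheduled one. We add no-shows, which they list as a direction for future research. Mate et al. (2020) and Akbarzadeh and Mahajan (2022) study Whittle indices in related models with two states and with restarts, respectively. Our leading example, a treatment that either cures or has no effect, is the imperfect repair model of Brown and Proschan (1983).

**Myopic sensing literature.** Ahmad et al. (2009) prove myopic optimality for positively correlated two-state channels. Ouyang and Teneketzis (2014) allow many states. They assume one activation per period, dynamics unaffected by activation, conditions that keep beliefs totally ordered, and sufficiently separated rewards. Wang (2016) gives conditions for noisy observations. Meshram and Kaza (2026) obtain monotone allocations for a Lagrangian decoupling, given increasing differences.

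From Ahmad et al. and from Ouyang and Teneketzis we borrow the idea of carrying a bound on marginal values through the induction. Our new step is the source of that bound. We show that priority in later periods limits the time until a patient is seen again, even when beliefs are only partially ordered.

**Age of information literature.** Serving the oldest flow first is optimal in several symmetric networks (Kadota et al. 2018, Sun et al. 2018). An observed transmission failure there resembles a no-show under perfect treatment. A failed treatment in our model is hidden, and its consequences depend on the diagnosis. We use the sorting argument of this literature in the proof of Theorem 3.

## 3. Model

### 3.1. Patients and information

There are $I$ independent patients and periods $1,\dots,T$. Health states run from $0$ (best) to $K$ (worst), with quality-of-life scores $b_0\ge\dots\ge b_K$. We work with the column vector $c$ of losses $c_k=b_0-b_k$.

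A visit reveals the patient's state and applies a lower triangular treatment matrix $Q=(q_{kl})$. Every patient then makes a transition according to the progression matrix $P$.

The *information vector* $\pi_i$ is the distribution of Patient $i$'s current state, written as a row. Initial vectors are arbitrary. Let $e_k$ be the point mass at $k$. A patient who is seen receives diagnosis $k$ with probability $\pi_i(k)$, and then has vector $e_kQP$ in the next period. A patient who is not seen has vector $\pi_iP$.

Write $\pi'\succeq\pi$ if $\sum_{l\ge k}\pi'(l)\ge\sum_{l\ge k}\pi(l)$ for every $k$. We call $\pi'$ *sicker*, and *strictly sicker* if also $\pi'\ne\pi$. With $\delta_k=e_{k+1}-e_k$ for $0\le k<K$, summation by parts gives
$$\pi'\succeq\pi\iff \pi'-\pi=\sum_k d_k\delta_k\ \text{ with all } d_k\ge0. \tag{1}$$

We retain the monotonicity assumptions of Deo et al. throughout.

**ASSUMPTION 1.** *For every $k<K$, $e_{k+1}P\succeq e_kP$ and $e_{k+1}QP\succeq e_kQP$.*

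By (1), both $P$ and $QP$ preserve $\succeq$.

### 3.2. Capacity allocation

In each period $t<T$ the provider schedules a set $S$ of $C<I$ patients. Each of them attends with probability $\rho\in(0,1]$, independently of everything else. The original model has $\rho=1$. We write $L=I/C$.

For a discount factor $\beta\in(0,1]$, the least expected loss satisfies
$$V_T(\boldsymbol\pi)=\sum_i\pi_ic,\qquad V_t(\boldsymbol\pi)=\sum_i\pi_ic+\beta\min_{|S|=C}G_t(\boldsymbol\pi,S). \tag{2}$$
Here $G_t(\boldsymbol\pi,S)$ is the expectation of $V_{t+1}$ at next period's vectors when $S$ is scheduled.

A set $S$ is *sickest-first* if no patient outside $S$ is strictly sicker than a patient in $S$. A policy is sickest-first if it always chooses such a set. As in Deo et al., this leaves open the choice between incomparable patients.

### 3.3. Measuring imperfection

**DEFINITION 1.** Treatment is *$\varepsilon$-imperfect* if $q_{k0}\ge1-\varepsilon$ for every $k$, and
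$$\delta_kQP^nc\le\varepsilon\,\delta_kPc\qquad\text{for all }k<K,\ n\ge1. \tag{3}$$

To read (3), take two patients in adjacent states. The quantity $\delta_kPc$ is the gap between their expected losses next period if neither is treated. The left side is their gap $n$ periods after both are treated.

Let $s=1-\min_kq_{k0}$ be the *failure probability*. Treatment is *all-or-nothing* if $e_kQ=(1-s)e_0+se_k$ for every $k$.

**PROPOSITION 1.** *Treatment is $\varepsilon$-imperfect in each of the following cases.*

1. *Treatment is perfect and $\varepsilon=0$.*
2. *All $\delta_kPc$ are positive and $\varepsilon=s\,c_K/\min_k\delta_kPc$.*
3. *Treatment is all-or-nothing, $c$ is strictly increasing, and $\varepsilon=s\,c_K/\min_k\delta_kc$.*
4. *Treatment is all-or-nothing, $\delta_kP^nc\le\delta_kPc$ for all $k$ and $n\ge1$, and $\varepsilon=s$.*

Case 2 allows a general treatment matrix. Case 3 asks nothing of $P$ beyond Assumption 1. In Case 4, where untreated gaps do not widen, $\varepsilon$ is just the failure probability.

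## 4. Analysis of the optimal policy

### 4.1. Below the threshold

We begin with standard properties of the value function, in the form we need (compare Lovejoy 1987 and Propositions 1 and 2 of Deo et al.).

**PROPOSITION 2.** *$V_t$ is symmetric in the patients and concave in each $\pi_i$. Replacing $\pi_i$ by $\pi_i'\succeq\pi_i$ increases $V_t$ by at least $(\pi_i'-\pi_i)c$.*

Our main result follows.

**THEOREM 1.** *Let Assumption 1 hold, and let treatment be $\varepsilon$-imperfect with*
$$\varepsilon\le\frac{\rho\,C}{2(I+C)}. \tag{4}$$
*Then the following hold for every $K$, $T$ and $\beta\in(0,1]$.*

1. *In any period and state, if $j\in S$, $i\notin S$ and $\pi_i\succeq\pi_j$, then*
$$G_t\big(\boldsymbol\pi,(S\setminus\{j\})\cup\{i\}\big)\le G_t(\boldsymbol\pi,S).$$
*The inequality is strict if $(\pi_i-\pi_j)Pc>0$.*
2. *There is an optimal sickest-first policy. Under it, the expected time from any visit to the same patient's next visit, or to Period $T$ if there is none, is less than $2(L+1)/\rho-1$.*

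If all $\delta_kPc$ are positive, Part 1 shows that every optimal allocation is sickest-first.

The two parts are proved together. Extra sickness in a patient who is passed over costs at least one period's gap. Extra sickness in a treated patient costs at most $\varepsilon$ times that gap per period, until the next visit. Priority therefore holds today if the next visit comes soon enough. Priority in later periods ensures that it does, because most repeat visits move another patient behind the one who is waiting.

For $I=50$, full attendance and $C=5,10,15$, condition (4) allows $\varepsilon$ up to about 4.5%, 8.3% and 11.5%.

### 4.2. Above the threshold

**THEOREM 2.** *Let $\rho=1$, $s\in(0,1)$ and $T\ge2L$. Suppose that either*

*(a) $K=3$ and $s(1-s)(2L-3)\ge1$, or*

*(b) $K=2$ and $s(1-s)(L-1)\ge1$.*

*Take all-or-nothing treatment with failure probability $s$. There are losses, initial vectors and an upper triangular $P$ for which Assumption 1 holds, treatment is $s$-imperfect, and no optimal policy is sickest-first in Period 1. This holds for $\beta=1$ and all $\beta$ close enough to 1.*

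Case (b) applies to every $s\in(0,1)$ once capacity is tight enough. So the two-state theorem of Deo et al., which allows any cure probability, does not extend to three states.

Case (a) locates the threshold. Let $\varepsilon^*(I,C)$ be the supremum of the $\varepsilon$ for which every instance with $\rho=1$, Assumption 1 and $\varepsilon$-imperfect treatment has an optimal sickest-first policy.

**COROLLARY 1.** *If $I\ge3.5\,C$, then*
$$\frac{C}{2I+2C}\le\varepsilon^*(I,C)\le\frac{C}{2I-5C}.$$
*In particular, $\varepsilon^*(I,C)=\frac{C}{2I}+O\big((C/I)^2\big)$.*

## 5. Myopic and index policies

The myopic policy of Deo et al. schedules the $C$ patients with the largest one-period benefit $\Psi(\pi)=\pi Pc-\pi QPc$. In this section, ties in an index go to the patient with the higher mean state.

**COROLLARY 2.** *Assume the hypotheses of Theorem 1. The myopic policy is optimal if the information vectors it generates are totally ordered in every period. This is the case when $e_KQP\preceq e_0P^2$ and the initial vectors are totally ordered and all $\succeq e_0P$.*

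For all-or-nothing treatment, $e_KQP\preceq e_0P^2$ holds whenever $s\le P_{0K}$.

Above the threshold, we can still bound the cost of the rule. The *gain* of a policy is its reduction in expected loss relative to making no visits. Define the index
$$\Lambda_t(\pi)=(\pi-e_0)\sum_{n=1}^{T-t}\beta^nP^nc .$$

**THEOREM 3.** *Let Assumption 1 hold, let $\rho=1$, and let the initial vectors be totally ordered. Put $q=\min_kq_{k0}$. The policy that schedules the $C$ largest values of $\Lambda_t$ is sickest-first and earns at least $q$ times the optimal gain. For each $q<1$, no sickest-first policy can guarantee a larger fraction on all such instances.*

## 6. Conclusion and future work

With homogeneous patients and monotone transitions, the sickest-first rule does not need perfect treatment. Under full attendance, the imperfection it tolerates in the worst case is asymptotically half the ratio of capacity to population.

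Theorem 1 does not cover the asthma treatment matrices estimated by Deo et al., whose smallest cure probabilities lie between 0.24 and 0.35. Nor does it replace their two-state theorem when failure is likely. By Theorem 2, an optimality result for many states and such treatments needs further assumptions.

We leave two questions open. One is whether the factor $\rho$ in (4) is necessary. The other is whether the threshold rises when initial vectors must have the form $e_kQP^n$, which those in our counterexamples do not.

---

# Appendix

## A. Proofs for Sections 3 and 4.1

### Proof for Proposition 1

In Case 1, $\delta_kQ=0$.

In Case 2, write $e_kQ=(1-s)e_0+s\nu_k$ for probability vectors $\nu_k$. Then $\delta_kQP^nc=s(\nu_{k+1}-\nu_k)P^nc\le sc_K$.

In Cases 3 and 4, $\delta_kQ=s\delta_k$, which settles Case 4. For Case 3, write $\delta_kP=\sum_ld_l\delta_l$ with $d_l\ge0$. Then
$$\delta_kP^nc=\sum_ld_l\,\delta_lP^{n-1}c\le c_K\sum_ld_l\le\frac{c_K}{\min_l\delta_lc}\,\delta_kPc .$$

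In every case $\varepsilon\ge s$, so $q_{k0}\ge1-\varepsilon$. ∎

### Proof for Proposition 2

For $i\in S$, let $H_t(k)$ be the expectation of $V_{t+1}$ given that $i$ attends in Period $t$ and receives diagnosis $k$. It depends on $S$ and the other patients' vectors, but not on $\pi_i$.

Symmetry is immediate from (2). The other claims hold at $T$. Assume them at $t+1$.

For $i\notin S$, $G_t$ is an average of terms $V_{t+1}(\pi_iP,\cdot)$ with weights that do not involve $\pi_i$. It is therefore concave and nondecreasing in $\pi_i$.

For $i\in S$, $G_t$ is $1-\rho$ times such an average, plus $\rho\sum_k\pi_i(k)H_t(k)$. By Assumption 1 and the induction hypothesis, $H_t$ is nondecreasing. So $G_t$ is again concave and nondecreasing.

Both properties survive minimization over $S$. Adding the current loss in (2) completes the induction. ∎

### Proof for Theorem 1

Let $\Omega$ be the policy that chooses a minimizer of $G_t$ in each period, with the following tie rule. Among minimizers it maximizes the sum of the scheduled patients' mean states. Among those it maximizes the sum of their times since the last visit, counted from Period 0 for patients not yet seen. This policy is optimal.

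We prove two statements by backward induction on $t\le T-1$.

- $(E_t)$: Part 1 of the theorem holds in Period $t$.
- $(M_t)$: for every state, set $S$, patient $i\in S$ and $k<K$,
$$H_t(k+1)-H_t(k)\le\delta_kPc,$$
with strict inequality if the right side is positive.

Suppose Patient $i$ attends in Period $t$. Let $t+N$ be the period of $i$'s next visit, with $t+N=T$ if there is none.

**LEMMA 1.** *Assume $(E_u)$ for $t<u<T$. Let any set $S\ni i$ be scheduled in Period $t$, and condition on $i$ attending with diagnosis $k$. If $\Omega$ is followed from Period $t+1$, then $\mathbb E N+1<2(L+1)/\rho$.*

*Proof.* Consider the periods $u$ with $t<u<t+N$. In each of them, $i$ has the deterministic vector $\mu_u=e_kQP^{u-t}$. Call such a period *skipped* if $i$ is not scheduled, and *missed* if $i$ is scheduled but absent. Let $N_0$ and $N_1$ count the skipped and missed periods. Then
$$N=1+N_0+N_1,\qquad \mathbb EN_1\le(1-\rho)/\rho. \tag{5}$$

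*Step 1: clearing.* Let $y_u$ be the largest state $y$ with $\sum_{l\ge y}\mu_u(l)\ge\varepsilon$. Then $\mu_u$ gives probability at least $1-\varepsilon$ to $\{0,\dots,y_u\}$. Call another patient's visit in Period $u$ *clearing* if its diagnosis $x$ satisfies $x\le y_u$.

For a clearing visit, $e_xQ\preceq\mu_u$. Indeed, for $1\le y\le x$ the mass of $e_xQ$ on $\{y,\dots,K\}$ is at most $\varepsilon$, while that of $\mu_u$ is at least $\varepsilon$. For $y>x$ the mass of $e_xQ$ is zero, since $Q$ is lower triangular.

Call Patient $j$ *cleared* if $j$'s latest visit came after Period $t$ and was clearing. Since $P$ preserves order, a patient who is cleared at the start of Period $u$ has $\pi_j\preceq\mu_u$.

Policy $\Omega$ does not schedule a cleared patient $j$ in a skipped period. If it did, replacing $j$ by $i$ would give another minimizer, by $(E_u)$. If $\pi_j\ne\mu_u$, the replacement raises the sum of mean states. If $\pi_j=\mu_u$, it preserves that sum and raises the sum of times since the last visit. Either outcome contradicts the tie rule.

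*Step 2: repeat visits usually clear.* Call a visit by $j$ in Period $u$ a *repeat* if $j$'s previous visit took place in a Period $u'\ge t$. If the diagnosis at that visit was $x$, then entrywise
$$\pi_j=e_xQP^{u-u'}\ge(1-\varepsilon)\,e_0P^{u-u'}.$$
Every distribution is sicker than $e_0$, so
$$e_0P^{u-u'}\preceq (e_kQP^{u'-t})P^{u-u'}=\mu_u .$$
Thus $e_0P^{u-u'}$ gives probability at least $1-\varepsilon$ to $\{0,\dots,y_u\}$. Given the past, a repeat visit is therefore clearing with probability at least $(1-\varepsilon)^2$.

*Step 3: counting.* Let $R$ be the number of repeat visits in skipped periods. By Steps 1 and 2, each is made by an uncleared patient and clears that patient with conditional probability at least $(1-\varepsilon)^2$.

The number of changes from uncleared to cleared is at most $I-1$ plus the number of reverse changes. A reverse change requires a visit by a cleared patient, which can occur only in a missed period. The expected number of visits in missed periods is $\rho(C-1)\mathbb EN_1\le(1-\rho)C$. Hence
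$$(1-\varepsilon)^2\,\mathbb ER\le I-1+(1-\rho)C<C(L+1-\rho).$$
By (4), $(1-\varepsilon)^2\ge1-2\varepsilon\ge(L+1-\rho)/(L+1)$. So $\mathbb ER<C(L+1)$.

A visit that is not a repeat is made by a patient who was not seen in Period $t$, and each such patient makes at most one. The expected number of these patients is $I-1-\rho(C-1)\le C(L-\rho)$.

Whether a period is skipped is determined before attendance in that period. The expected number of visits in skipped periods is therefore $\rho C\,\mathbb EN_0$, and we obtain
$$\rho\,\mathbb EN_0<2L+1-\rho .$$
Combining this with (5) proves the lemma. ∎

**LEMMA 2.** *If $(E_u)$ and $(M_u)$ hold for $t<u<T$, then $(M_t)$ holds.*

*Proof.* Compare two systems that differ only in $i$'s diagnosis in Period $t$. In the first, the diagnosis is $k$ and $\Omega$ is followed. Its expected loss from Period $t+1$ onward is $H_t(k)$.

In the second, the diagnosis is $k+1$. Through the period of $i$'s next visit, the provider schedules the sets that $\Omega$ would choose in the first system. Afterwards the provider acts optimally. This policy is feasible, because the copied choices depend only on attendance and on the other patients' diagnoses. Its expected loss is at least $H_t(k+1)$.

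Couple attendance and the other patients' diagnoses across the two systems. They then share the same $N$. In Period $t+n$, for $1\le n\le N$, they differ only in $i$'s vector. The difference is $\delta_kQP^n$, which adds $\delta_kQP^nc$ to that period's loss.

If $t+N<T$, Patient $i$ attends in Period $u=t+N$, and both systems schedule the same set. By Assumption 1, $\delta_kQP^N=\sum_ld_l\delta_l$ with $d_l\ge0$. By $(M_u)$, the expected losses from Period $u+1$ onward differ by
$$\sum_ld_l\big(H_u(l+1)-H_u(l)\big)\le\sum_ld_l\,\delta_lPc=\delta_kQP^{N+1}c .$$

All terms $\delta_kQP^nc$ are nonnegative, so we may drop the discount factors. Using (3),
$$H_t(k+1)-H_t(k)\le\mathbb E\sum_{n=1}^{N+1}\delta_kQP^nc\le\varepsilon\,(\mathbb EN+1)\,\delta_kPc .$$
Lemma 1 and (4) give $\varepsilon(\mathbb EN+1)<1$. ∎

**LEMMA 3.** *$(M_t)$ implies $(E_t)$.*

*Proof.* Fix the patients other than $i$ and $j$, and schedule $S\setminus\{j\}$ among them. Let $F(\pi,\pi')$ be the expectation of $V_{t+1}$ when one of the two remaining patients has vector $\pi$ and attends, while the other has vector $\pi'$ and is not seen.

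If the holder of the contested slot is absent, the two allocations have the same outcome. By symmetry,
$$G_t(\boldsymbol\pi,S)-G_t\big(\boldsymbol\pi,(S\setminus\{j\})\cup\{i\}\big)=\rho\,\big[F(\pi_j,\pi_i)-F(\pi_i,\pi_j)\big].$$
Proposition 2 gives
$$F(\pi_j,\pi_i)-F(\pi_j,\pi_j)\ge(\pi_i-\pi_j)Pc .$$
Write $\pi_i-\pi_j=\sum_kd_k\delta_k$ with $d_k\ge0$. Then $(M_t)$ gives
$$F(\pi_i,\pi_j)-F(\pi_j,\pi_j)=\sum_kd_k\big(H_t(k+1)-H_t(k)\big)\le(\pi_i-\pi_j)Pc,$$
strictly if the right side is positive. Subtracting the last two displays proves $(E_t)$. ∎

At $t=T-1$ the hypotheses of Lemma 2 are vacuous. Lemmas 2 and 3 therefore give $(M_t)$ and $(E_t)$ for all $t$, which proves Part 1.

If $\Omega$ omitted a patient strictly sicker than a scheduled one, exchanging them would give a minimizer with a larger sum of mean states. So $\Omega$ is sickest-first. Lemma 1 gives the waiting bound in Part 2. ∎

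## B. Proofs for Section 4.2

### Proof for Theorem 2

Take $\beta=1$ and small parameters $\eta,\alpha>0$, to be fixed below. In Case (a), let
$$P=\begin{bmatrix}0&1&0&0\\0&1-\alpha&0&\alpha\\0&0&1-\alpha&\alpha\\0&0&0&1\end{bmatrix},\qquad c=(0,\,0,\,\eta^2,\,1)^{\top}.$$
In Case (b), delete state 2 and keep the names $0,1,3$ for the others. Assumption 1 holds in both cases.

In Case (a), the gaps $\delta_kP^nc$ are
$$\alpha(1-\alpha)^{n-1},\qquad \eta^2(1-\alpha)^n,\qquad (1-\eta^2)(1-\alpha)^n .$$
In Case (b), they are $\alpha(1-\alpha)^{n-1}$ and $(1-\alpha)^n$. None increases with $n$, so treatment is $s$-imperfect by Proposition 1.

There are $C+1$ *focal* patients, labeled $0,\dots,C$, and $I-C-1$ *background* patients. Their initial vectors are:

- $(1-\eta)e_1+\eta e_3$ for Patient 0;
- $(1-\eta)e_0+\eta e_3$ for Patients $1,\dots,C$;
- $e_2$ for background patients in Case (a), and $(1-\eta^2)e_0+\eta^2e_3$ in Case (b).

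Patient 0 is strictly sicker than Patients $1,\dots,C$. We show that every optimal policy nevertheless schedules exactly Patients $1,\dots,C$ in Period 1.

Report diagnoses 0 and 1 under the single label *well*. No information is lost, since state 0 can be diagnosed only in Period 1 and no initial vector charges both states. The deterministic policies based on these reports form a finite set that does not depend on $\eta$ or $\alpha$. Randomized policies are mixtures of them, so it suffices to treat this set.

Let $J(\sigma)$ be the expected loss of policy $\sigma$ in Periods $2,\dots,T$. It is a polynomial in $(\eta,\alpha)$. Constants in $O(\cdot)$ below depend only on $I$ and $T$.

*Step 1: the first decision when $\alpha=0$.* For a focal patient $h$, condition on $h$ being the only patient who starts in state 3. Let $A_h(\sigma)$ be the conditional expected number of periods among $2,\dots,T$ that $h$ spends in state 3. This does not depend on $\eta$, and
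$$J(\sigma)=\eta\sum_{h=0}^CA_h(\sigma)+O(\eta^2).$$

A patient is treated at most once per period. So $A_h\ge a$ if $h$ is scheduled in Period 1, and $A_h\ge a'$ otherwise, where
$$a=\sum_{t=2}^Ts^{t-1}\ <\ a'=\sum_{t=2}^Ts^{t-2}\ <\ \frac1{1-s}.$$
Hence $\sum_hA_h\ge Ca+a'$.

The following policy attains this bound. Schedule $C$ focal patients in Period 1. If one of them is diagnosed with state 3, include that patient in every later period. Otherwise include the omitted focal patient in every later period.

There are finitely many policies, so for small $\eta$ every optimal policy attains the bound. It therefore schedules $C$ focal patients in Period 1, and the omitted focal patient $r$ has $A_r=a'$.

*Step 2: a well patient waits when $\alpha=0$.* Visiting a patient with vector $e_1$ has no effect, because $e_1QP=e_1P$. Visiting a patient with $\pi c>0$ replaces $\pi P$ by a random vector with mean $\pi QP\preceq\pi P$, where $\pi QPc=s\,\pi c<\pi Pc$. By Proposition 2 and Jensen's inequality, such a visit strictly lowers $G_t$. Almost surely, then, an optimal policy never schedules a patient with vector $e_1$ while omitting one with positive expected loss.

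Let $h$ be a focal patient diagnosed as well in Period 1, so that $h$ has vector $e_1$ afterwards. Let $\tau$ be the period of $h$'s next visit, with $\tau=T$ if there is none.

If $\tau<T$, at most $C-1$ background patients have positive expected loss in Period $\tau$. So at least $I-2C$ of them have zero expected loss. Reaching zero takes at least $v$ visits, where $v=2$ in Case (a) and $v=1$ in Case (b). (In Case (a), the first visit leaves the vector $(1-s)e_1+se_2$.)

These visits fall in Periods $2,\dots,\tau-1$, so $C(\tau-2)\ge v(I-2C)$. Thus
$$\tau-1\ge W:=v(L-2)+1. \tag{6}$$
This also holds if $\tau=T$, since $T\ge2L$. In both cases the hypothesis of the theorem says that $sW\ge1/(1-s)$. Hence $sW>a'$.

*Step 3: the cost of a hidden deterioration.* Let $\sigma$ be optimal at $\alpha=0$. For any $\alpha$, run $\sigma$ on the *base population*, in which all focal patients start with $(1-\eta)e_0+\eta e_3$. Call its loss $J^{\circ}$. At $\alpha=0$, reports and losses have the same law in the base and actual populations.

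In the base population, condition on focal patient $h$ being well in Period 1. Let $D_h$ be the increase in expected loss when $h$'s state in Period 2 is set to 3 instead of 1. It is continuous in $\alpha$.

Evaluate $D_h$ at $\alpha=0$. With the state set to 1, the conditional loss is $O(\eta)$. For the omitted patient $r$, setting the state to 3 is the same as starting in state 3. So Step 1 gives
$$D_r=a'+O(\eta).$$
For a scheduled patient $h$, the change is unobserved until Period $\tau$ and does not affect the law of $\tau$. Patient $h$ remains in state 3 during Periods $2,\dots,\tau$. So (6) gives
$$D_h\ge W-O(\eta).$$

Fix $\eta$ so small that Step 1 applies and $sD_h>D_r$ for every such $\sigma$ and every scheduled $h$. Then fix $\alpha>0$ so small that these inequalities persist and every policy optimal at $\alpha$ is also optimal at $0$. Finiteness and continuity permit both choices.

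*Step 4: the exchange.* Suppose that an optimal policy $\sigma$ schedules Patient 0 in Period 1 and omits the focal patient $r\ne0$.

A patient who starts in state 0 is in state 1 in Period 2. A patient who starts in state 1 is instead in state 3 with probability $s\alpha$ if treated, and with probability $\alpha$ if not. The two starting states give the same report in Period 1. Therefore
$$J(\sigma)=J^{\circ}+(1-\eta)\,s\alpha D_0 .$$
Let $\sigma'$ be $\sigma$ with the roles of Patients 0 and $r$ interchanged. Then
$$J(\sigma')=J^{\circ}+(1-\eta)\,\alpha D_r<J(\sigma),$$
a contradiction. So every optimal policy schedules Patients $1,\dots,C$.

Finally, by finiteness and continuity, every policy that is optimal for $\beta$ close enough to 1 is optimal for $\beta=1$. ∎

### Proof for Corollary 1

The lower bound is Theorem 1. For the upper bound, put $z=2L-5\ge2$ and $s=1/z$. Then
$$s(1-s)(2L-3)=\frac{(z-1)(z+2)}{z^2}\ge1,$$
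so Theorem 2(a) applies. Its instance is $\varepsilon$-imperfect for every $\varepsilon\ge s$. ∎

## C. Proofs for Section 5

### Proof for Corollary 2

If $\pi'\succeq\pi$, then (1) and (3) give
$$\Psi(\pi')-\Psi(\pi)\ge(1-\varepsilon)(\pi'-\pi)Pc\ge0 .$$
With the stated tie rule, the myopic policy is therefore sickest-first.

When the vectors are totally ordered, all sickest-first sets contain the same multiset of vectors. They have the same value of $G_t$ by symmetry, and one of them is a minimizer by Theorem 1. The myopic policy thus chooses a minimizer in every period, so it is optimal.

For the last claim, suppose the current vectors are totally ordered and all $\succeq e_0P$. Next period, the unseen patients remain ordered and their vectors are $\succeq e_0P^2$. The patients who were seen have vectors $e_xQP$. These are ordered by Assumption 1 and lie between $e_0P$ and $e_KQP\preceq e_0P^2$. So both properties persist. ∎

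### Proof for Theorem 3

The index $\Lambda_t$ is affine, nondecreasing and zero at $e_0$. With the stated tie rule, the policy is sickest-first.

For any policy, compare stopping all visits after Period $t$ with stopping after Period $t-1$, and sum over $t$. This expresses the gain as
$$\mathbb E\sum_{t=1}^{T-1}\beta^{t-1}\sum_{i\in S_t}\big[\Lambda_t(\pi_{i,t})-\Lambda_t(\pi_{i,t}Q)\big], \tag{7}$$
where $S_t$ is the scheduled set and $\pi_{i,t}$ is $i$'s vector in Period $t$. Since $Q$ is lower triangular, $\pi Q\preceq qe_0+(1-q)\pi$. Each bracket is therefore at least $q\Lambda_t(\pi_{i,t})$.

Define the *shadow* of Patient $i$ in Period $t$ as the vector $i$ would have if all past visits had been perfect cures. It equals $\pi_{i,1}P^{t-1}$ if $i$ has not been seen, and $e_0P^{t-u}$ if $i$ was last seen in Period $u$. The actual vector is always sicker than the shadow.

For Period $t$, list the $I$ vectors $\pi_{i,1}P^{t-1}$ from sickest to healthiest. Follow them with $C$ copies of each of $e_0P^{t-1},\dots,e_0P$. The list is nonincreasing in $\succeq$, and under any schedule the shadows occupy $I$ distinct positions in it.

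Consider the benchmark that applies perfect treatment in round-robin order, starting with the sickest patients. Its vectors occupy the last $I$ positions of the list, and it schedules the first $C$ of those. Hence, under any policy and for every $m$, the $m$-th sickest shadow is sicker than the benchmark's $m$-th sickest vector.

This has two consequences. First, no policy has a smaller loss than the benchmark, so the benchmark's gain $\Gamma$ is at least the optimal gain. By (7) with perfect treatment, $\Gamma=\sum_t\beta^{t-1}\Gamma_t$, where $\Gamma_t$ is the sum of $\Lambda_t$ over the benchmark's scheduled patients.

Second, under any policy the $C$ largest values of $\Lambda_t(\pi_{i,t})$ sum to at least $\Gamma_t$. By (7), the index policy gains at least $q\Gamma$.

For tightness, take $T=2$, $I=2$, $C=1$ and three states. Let $P$ be the identity and $c=(0,1-\eta,1)^\top$. Set $e_1Q=e_0$ and $e_2Q=qe_0+(1-q)e_2$, and give the two patients initial vectors $e_1$ and $e_2$. A sickest-first policy must schedule the second patient and gains $\beta q$. Scheduling the first gains $\beta(1-\eta)$. The ratio tends to $q$ as $\eta\to0$. ∎
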